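# The Viscosity Implicit Midpoint Rule for Two Asymptotically Nonexpansive Mappings at the Critical Rate $k_n-1=O(\alpha_n)$

Claude

*Autonomous unpublished manuscript*

**Abstract :** Dhakal and Sintunavarat proved strong convergence of the viscosity implicit midpoint rule for two asymptotically nonexpansive mappings in a Hilbert space, the weight of one mapping tending to zero. They assumed that $k_n-1=o(\alpha_n)$, where $k_n$ bounds the Lipschitz constants of the $n$th powers and $\alpha_n$ is the viscosity weight, and that two residuals of the iterates vanish. For nonincreasing $\{k_n\}$ we show that $k_n-1=O(\alpha_n)$ suffices, with an arbitrary constant and even in an averaged sense. The residual hypotheses can be replaced either by a condition on the weights alone or by the weaker hypothesis in the open question of those authors, which we answer affirmatively. If $\inf n\alpha_n>0$ and $k_n-1$ satisfies a doubling condition, our averaged condition is also necessary for the theorem to hold for all admissible weights and mappings.

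**Keywords :** viscosity; implicit midpoint rule; asymptotically nonexpansive mapping; common fixed point; Heisenberg group.

**2020 Mathematics Subject Classification :** 47J26; 47H09; 47J25; 65J15.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Moudafi's viscosity method [1] uses a contraction $f:C\to C$ to single out one fixed point of a nonexpansive mapping $T:C\to C$. In 2015, Xu, Alghamdi and Shahzad [2] combined it with the implicit midpoint rule:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.1}$$

Zhao, Chang and Wen [3] treated asymptotically nonexpansive mappings by putting $T^n$ in place of $T$, and Naqvi and Khan [4] treated two nonexpansive mappings.

In 2019, Dhakal and Sintunavarat [5] considered two asymptotically nonexpansive mappings $S,T$ with a common sequence $\{k_n\}$ and a common fixed point, and the rule

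$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nT^n\Big(\frac{x_n+x_{n+1}}2\Big)+\gamma_nS^n\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.2}$$

Here the weights sum to $1$, $\sum\alpha_n=\infty$, and $\alpha_n,\beta_n\to0$. (The last two limits are misprinted as $1$ in [5, Theorem 3.1].) They obtained strong convergence under the hypotheses

$$k_n-1=o(\alpha_n),\tag{1.3}$$

$$\|T^nx_n-x_n\|\to0,\qquad\|S^nx_n-x_n\|\to0.\tag{1.4}$$

They asked whether (1.4) can be weakened to $\|T^nx_n-S^nx_n\|\to0$. Related rules in Hadamard spaces are studied in [6, 7].

Conditions of the type (1.3) go back to Lim and Xu [8]. Some earlier theorems allow $k_n-1$ to be a sufficiently small multiple of $\alpha_n$; see Shioji and Takahashi [9] for Cesàro means, and Pan and Wang [10] for implicit rules under an asymptotic regularity hypothesis. In these arguments the viscosity term absorbs the expansion of the $n$th power. This is impossible when $(k_n-1)/\alpha_n$ is large, and the one-step estimate then fails to give even boundedness. We know of no convergence theorem for (1.2) that covers this range.

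In this paper we prove that, for nonincreasing $\{k_n\}$, (1.3) can be replaced by the existence of a constant $K$ such that

$$\sum_{n\in I}(k_n-1)\le K\Big(1+\sum_{n\in I}\alpha_n\Big)\quad\text{for every finite interval }I\subseteq\mathbb N.\tag{1.5}$$

This holds whenever $k_n-1$ is $O(\alpha_n)$ plus a summable sequence. No relation between $K$ and the contraction constant is required, and $C$ may be unbounded. We also replace (1.4) by either of the conditions $\alpha_n=o(\min\{\beta_n,\beta_{n+1}\})$ and $\|T^nx_n-S^nx_n\|\to0$. Under (1.3) we need no monotonicity, so the theorem contains [5, Theorem 3.1] and settles the question above.

Two counterexamples mark the limits of the result. If $\inf n\alpha_n>0$ and $k_n-1$ is nonincreasing and doubling, then (1.5) cannot be weakened, even when (1.4) is retained. Moreover, the hypothesis $\beta_n\to0$ cannot be omitted under (1.5).

The main step, Lemma 3.1, shows that the expansions of successive powers of one mapping do not accumulate along the midpoint rule. Its proof compares the iterates with a random walk along an orbit, an idea familiar from Chernoff's lemma and its nonlinear versions [11, 12, 13]. Because the exponent changes with $n$, our walk takes place in the Heisenberg group, and we have to show that the center moves points slowly. This has an analogue in Guichardet's results on isometric actions of nilpotent groups (see [14]), which we do not use. The passage from $T^n$ to $T$ through two consecutive indices follows Schu [15].

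Section 2 collects standard facts, Section 3 contains the theorems and counterexamples, and Section 4 gives two applications.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. An *interval* is a set $[N,M)=\{N,\dots,M-1\}$ of positive integers.

**Definition 2.1** ([16])**.** A mapping $T:C\to C$ is *asymptotically nonexpansive with sequence* $\{k_n\}\subseteq[1,\infty)$ if $k_n\to1$ and $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$ and $n\in\mathbb N$.

The following lemma is well known.

**Lemma 2.2.** *If $T:C\to C$ is asymptotically nonexpansive, then $Fix(T)$ is closed and convex. If $u_i\in C$, $u_i\rightharpoonup u$ and $u_i-Tu_i\to0$, then $Tu=u$.*

*Proof.* Since $T$ is continuous, $Fix(T)$ is closed, and $T^mu\to u$ implies $Tu=u$. If $u$ is the midpoint of fixed points $p,q$, the parallelogram law gives $\|T^mu-u\|^2\le(k_m^2-1)\|p-q\|^2/4$. This proves convexity.

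In the second assertion, $u_i-T^mu_i\to0$ for each $m$. With $r=\limsup_i\|u_i-u\|^2$ we get
$$r+\|u-T^mu\|^2=\limsup_i\|u_i-T^mu\|^2\le k_m^2r,$$
so $T^mu\to u$. □

**Remark 2.3.** If $F\subseteq C$ is nonempty, closed and convex and $f:C\to C$ is a contraction, then $P_Ff$ has a unique fixed point $z$. It is the unique point of $F$ with
$$\langle z-f(z),p-z\rangle\ge0\qquad\forall p\in F.\tag{2.1}$$

**Lemma 2.4** (von Neumann's mean ergodic theorem)**.** *If $U_0$ is a linear surjective isometry of a Hilbert space, then for every vector $v$ the averages $b^{-1}\sum_{j=0}^{b-1}U_0^jv$ converge in norm, as $b\to\infty$, to a vector fixed by $U_0$.*

**Lemma 2.5.** *Suppose that $a_{n+1}\le(1-\lambda_n)a_n+b_n+r_n$ for $n\in I=[N,M)$, where $a_n,b_n\ge0$, $\lambda_n\in[0,1]$ and $r_n\in\mathbb R$. Then*
$$a_M\le\exp\Big(-\sum_I\lambda_n\Big)a_N+\sum_Ib_n+\max_{m\in I}\sum_{n=m}^{M-1}r_n.$$

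*Proof.* After iterating the inequality, $r_n$ has the coefficient $\pi_n=\prod_{n<m<M}(1-\lambda_m)$. These coefficients are nonnegative and nondecreasing, and $\pi_{M-1}=1$. Summation by parts shows that $\sum_I\pi_nr_n$ is a convex combination of the sums $\sum_{n=m}^{M-1}r_n$. □

## 3 Main Results

We first prove the lemma that replaces the one-step estimate. Under its hypotheses, the Lipschitz inequality alone bounds the sum in (3.2) only by a constant.

**Lemma 3.1.** *Let $\{\epsilon_n\}$ be nonincreasing with limit $0$. For $i\in\mathbb N$, let $S_i:H\to H$ satisfy $S_i0=0$ and*
$$\|S_i^np-S_i^nq\|^2\le(1+\epsilon_n)\|p-q\|^2\qquad(p,q\in H,\ n\in\mathbb N).$$
*Let $I_i=[N_i,M_i)$ with $N_i\to\infty$, let the points $x_{i,n}$, $N_i\le n\le M_i$, be uniformly bounded, and put $y_{i,n}=(x_{i,n}+x_{i,n+1})/2$. If*
$$\sup_i\sum_{n\in I_i}\big(\epsilon_n+\|x_{i,n+1}-x_{i,n}\|^2\big)<\infty,\qquad\sum_{n\in I_i}\|x_{i,n+1}-S_i^ny_{i,n}\|^2\to0,\tag{3.1}$$
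*then*
$$\limsup_{i\to\infty}\sum_{n\in I_i}\big(\|S_i^ny_{i,n}\|^2-\|y_{i,n}\|^2\big)\le0.\tag{3.2}$$

*Proof.* Denote the summands in (3.2) by $g_{i,n}$, so that $g_{i,n}\le\epsilon_n\|y_{i,n}\|^2$. Choose $K_0>0$ with $\sum_{I_i}\epsilon_n\|y_{i,n}\|^2\le K_0$ for all $i$. If (3.2) fails, we may pass to a subsequence and assume that $\sum_{I_i}g_{i,n}\ge c_0>0$ for all $i$. Then $\sum_{I_i}|g_{i,n}|\le2K_0$. We derive a contradiction in five steps.

**Step (I): A limit space.** We consider arrays indexed by all $i$ and all sufficiently large $n$, and identify two arrays that agree for all $i$ and all $n\ge n_0$, for some $n_0$. Extend $x_{i,n}$ by zero, and extend $y_{i,n}$ and $g_{i,n}$ by their formulas. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a nonnegative array $a$, put
$$\Lambda(a)=\lim_{r\to\infty}\ \lim_{i\to\mathcal U}\sum_{n=N_i+r}^{M_i-1-r}a_{i,n}\in[0,\infty].$$
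The outer limit exists by monotonicity. The functional $\Lambda$ is additive, positively homogeneous and monotone. Comparing $r$ with $r\pm1$ shows that it is invariant under the shift $n\mapsto n+1$. It extends linearly to real arrays with $\Lambda(|a|)<\infty$.

From now on we omit the index $i$. For fixed $r$, the sum of the at most $2r$ omitted terms $g_n$ is bounded above by a quantity tending to $0$. Hence $\Lambda(g)\ge c_0$.

For $H$-valued arrays put $\|w\|_*^2=\Lambda(\|w_n\|^2)$. Let $\mathcal A$ be the affine space of arrays $w$ with $\|w-y\|_*<\infty$. Identifying arrays at distance zero and completing gives an affine Hilbert space $\overline{\mathcal A}$. By (3.1),
$$\Delta:=\Lambda(\|x_{n+1}-x_n\|^2)^{1/2}<\infty.$$
Thus $x\in\mathcal A$, and the shift $(Uw)_n=w_{n+1}$ is an invertible affine isometry of $\mathcal A$ with
$$y=\tfrac12(x+Ux),\qquad\|Ux-x\|_*=\Delta,\qquad\|Uy-y\|_*\le\Delta.$$
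Since $\epsilon_{N_i}\to0$, every $w\in\mathcal A$ satisfies $\Lambda(\epsilon_n\|w_n-y_n\|^2)=0$. By Minkowski's inequality, for $w\in\mathcal A$ and $0<\lambda<1$,
$$\Lambda(\epsilon_n\|w_n\|^2)\le K_0,\qquad\Lambda(\epsilon_n\|y_n-\lambda w_n\|^2)\le(1-\lambda)^2K_0.\tag{3.3}$$

**Step (II): A rescaled mapping.** Fix $0<\delta<\min\{1,c_0/K_0\}$ and put
$$\lambda=1-\delta,\qquad\kappa=\delta(c_0-\delta K_0)/\lambda>0,\qquad Rp=\lambda^{-1}S(\lambda p).$$
Then $R0=0$, and $R^n$ has the same Lipschitz bound as $S^n$. For $w\in\mathcal A$ let
$$\Gamma_n(w)=\|R^nw_n\|^2-\|w_n\|^2\le\epsilon_n\|w_n\|^2.$$
We have $\|S^ny_n-\lambda R^nw_n\|^2-\|y_n-\lambda w_n\|^2\le\epsilon_n\|y_n-\lambda w_n\|^2$. Applying the identity
$$\|p-\lambda q\|^2=\lambda\|p-q\|^2+\delta\|p\|^2-\lambda\delta\|q\|^2$$
to the left side gives
$$\lambda\|S^ny_n-R^nw_n\|^2\le\lambda\|y_n-w_n\|^2+\lambda\delta\Gamma_n(w)-\delta g_n+\epsilon_n\|y_n-\lambda w_n\|^2.\tag{3.4}$$
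This also bounds $\Gamma_n(w)$ from below, and so $\Lambda(|\Gamma_n(w)|)<\infty$.

Put $G(w)=\Lambda(\Gamma_n(w))$ and $(Vw)_n=R^nw_n$. By (3.1), the array $(S^ny_n)$ is at distance zero from $Ux$. Applying $\Lambda$ to (3.4) and using (3.3), we obtain
$$\|Ux-Vw\|_*^2\le\|y-w\|_*^2+\delta G(w)-\kappa\qquad(w\in\mathcal A).\tag{3.5}$$
In particular, $V$ maps $\mathcal A$ into itself. It is nonexpansive because $\epsilon_{N_i}\to0$.

For $m\ge1$ and $j,p\in\mathbb Z$, let $[m,j,p]$ denote the map $w\mapsto(R^{mn+j}w_{n+p})_n$, and let $[0,0,p]=U^p$. These maps compose by the Heisenberg rule
$$[m,j,p]\,[m',j',p']=[m+m',\,j+j'+m'p,\,p+p'].\tag{3.6}$$
Put
$$V_j=U^jVU^{-j}=[1,j,0],\qquad Q=VU^{-1}V=[2,-1,-1].$$
Then $Q^\ell=[2\ell,-\ell^2,-\ell]$ and $[m,j,p]=V_jV^{m-1}U^p$. All these maps are therefore nonexpansive self-maps of $\mathcal A$, and they extend to $\overline{\mathcal A}$.

For such a map $W$ write $|W|=\|Wy-y\|_*$. Nonexpansiveness gives
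$$|WW'|\le|W|+|W'|,\qquad|W|\le|WW'|+|W'|.\tag{3.7}$$
Set $t(j)=|V_j|$ and $s(\ell)=|Q^\ell|$. Note that $|U^b|\le\Delta|b|$ and $t(j)\le t(0)+2\Delta|j|$.

**Step (III): A random walk.** By (3.6), for $m\ge2$ and $\theta\in\{0,1\}$,
$$[m,j,p]=U^{-\theta}V\,[m-1,\,j+m\theta,\,p+\theta].$$
Fix $\ell\ge1$, and let $\theta_2,\dots,\theta_{2\ell+1}$ be independent and uniformly distributed on $\{0,1\}$. Start from $Q^\ell V=[2\ell+1,-\ell(\ell+1),-\ell]$, and pass successively from $[m,j,p]$ to $[m-1,j+m\theta_m,p+\theta_m]$. Applying these maps to $y$ gives random arrays $w^{2\ell+1},\dots,w^1$ with
$$w^m=U^{-\theta_m}Vw^{m-1},\qquad w^1=V_\zeta U^\xi y,$$
where
$$\xi=\sum_{m=2}^{2\ell+1}\theta_m-\ell,\qquad\zeta=\sum_{m=2}^{2\ell+1}m\theta_m-\ell(\ell+1).$$
We have $\mathbb E\xi=0$ and $\mathbb E\zeta=\ell/2$, so
$$\mathbb E\xi^2=\frac\ell2,\qquad\mathbb E\zeta^2=\frac{\ell^2}4+\frac14\sum_{m=2}^{2\ell+1}m^2\le5\ell^3.\tag{3.8}$$

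The distance $\|Ux-Vw^{m-1}\|_*$ equals $\|Ux-w^m\|_*$ if $\theta_m=0$, and $\|x-w^m\|_*$ if $\theta_m=1$. Since $w^m$ is independent of $\theta_m$, the parallelogram law and (3.5) yield
$$\mathbb E\|y-w^m\|_*^2+\frac{\Delta^2}4+\kappa\le\mathbb E\|y-w^{m-1}\|_*^2+\delta\,\mathbb EG(w^{m-1}).\tag{3.9}$$

The terms $G(w^m)$ telescope for each outcome of the walk. Indeed, put $e_1=0$ and $e_m=\theta_2+\dots+\theta_m$. Then $w^{m+1}_{n+e_{m+1}}=R^{n+e_m}w^m_{n+e_m}$, and shift invariance gives
$$G(w^m)=\Lambda\big(\|w^{m+1}_{n+e_{m+1}}\|^2-\|w^m_{n+e_m}\|^2\big).$$
With $e=e_1+\dots+e_{2\ell}\ge0$, the monotonicity of $\{\epsilon_n\}$ and (3.3) now give
$$\sum_{m=1}^{2\ell}G(w^m)=\Lambda\big(\|R^{2\ell n+e}w^1_n\|^2-\|w^1_n\|^2\big)\le\Lambda(\epsilon_n\|w_n^1\|^2)\le K_0.$$

Put $\omega(\ell)=(\mathbb E\,t(\zeta)^2)^{1/2}$. Summing (3.9) and using $\|y-w^1\|_*\le t(\zeta)+\Delta|\xi|$, we find
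$$|Q^\ell V|^2+\frac{\ell\Delta^2}2+2\ell\kappa\le\Big(\omega(\ell)+\Delta\sqrt{\ell/2}\Big)^2+\delta K_0.\tag{3.10}$$
As $\kappa>0$, we will have a contradiction once we show that $\omega(\ell)=o(\sqrt\ell)$.

**Step (IV): Growth bounds.** Below, $c$ denotes constants independent of $j,b,\ell$. By (3.6),
$$V_{j+j'}V=V_jV_{j'},\qquad V_{2\ell b}Q^\ell=VU^bQ^\ell U^{-b},\qquad U^{-b}Q^\ell U^bV=Q^\ell V_{-2\ell b}.\tag{3.11}$$
Given $j\in\mathbb Z$ and $\ell\ge1$, write $j=2\ell b+r$ with $|r|<2\ell$ and $|b|\le|j|/(2\ell)$. The first two identities and (3.7) give
$$t(j)\le t(r)+2t(0)+s(\ell)+|U^bQ^\ell U^{-b}|.\tag{3.12}$$

The number
$$q(\ell)=\sup_{j\in\mathbb Z}\frac{t(j)}{\sqrt\ell+|j|/\ell}$$
is finite, since $t$ grows at most linearly. We have $t(r)\le3q(\ell)\sqrt\ell$, and (3.8) gives $\omega(\ell)\le4q(\ell)\sqrt\ell$. Hence $s(\ell)\le(4q(\ell)+c)\sqrt\ell$ by (3.7) and (3.10). Also $|U^bQ^\ell U^{-b}|\le s(\ell)+2\Delta|b|$. Substituting in (3.12), we get
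$$t(j)\le(11q(\ell)+c)\sqrt\ell+\Delta|j|/\ell.$$
Since $484=22^2$, this implies
$$q(484\ell)\le\max\{\tfrac12q(\ell)+c,\ 484\Delta\}.$$
Thus $q$ is bounded on the powers of $484$. It is then bounded on $\mathbb N$, because $q(\ell')\le484q(\ell)$ for $\ell\le\ell'\le484\ell$. Choosing $\ell=\lceil|j|^{2/3}\rceil$ to estimate $t(j)$ for $j\neq0$, we conclude that
$$s(\ell)\le c\sqrt\ell,\qquad t(j)\le c(1+|j|^{1/3}).\tag{3.13}$$

**Step (V): Improving the bound on $t$.** Apply Lemma 2.4 to the linear part of $U$ and the vector $Uy-y$. It gives a vector $u$, fixed by that linear part, such that
$$U^by=y+bu+o(|b|)\qquad(b\to\pm\infty).$$
For $0\le\ell\le|b|$ put $p_\ell=Q^\ell U^by$. By (3.7), (3.13) and the last identity in (3.11),
$$\|p_\ell-p_0\|_*=|U^{-b}Q^\ell U^b|\le s(\ell)+t(-2\ell b)+t(0)=O(|b|^{2/3}).$$
So $p_\ell=y+bu+o(|b|)$, uniformly in $\ell$.

Fix $w\in\overline{\mathcal A}$. From $\|p_\ell-Qw\|_*\le\|p_{\ell-1}-w\|_*$ we get
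$$\sum_{\ell=1}^{|b|}\big(\|p_\ell-Qw\|_*^2-\|p_\ell-w\|_*^2\big)\le\|p_0-w\|_*^2-\|p_{|b|}-w\|_*^2=o(b^2).$$
Each summand is $-2b\langle u,Qw-w\rangle_*+o(|b|)$, uniformly in $\ell$. Letting $b\to+\infty$ and $b\to-\infty$ shows that $\langle u,Qw-w\rangle_*=0$ for every $w$.

For $a\in\mathbb R$, the vector $Q(w+au)-Qw$ therefore has inner product $a\|u\|_*^2$ with $u$, while its norm is at most $|a|\,\|u\|_*$. Hence $Q(w+au)=Qw+au$. In particular, $Q^\ell$ moves $y-bu$ by the distance $s(\ell)$, and so
$$|U^bQ^\ell U^{-b}|=\|Q^\ell U^{-b}y-U^{-b}y\|_*\le s(\ell)+2\|U^{-b}y-(y-bu)\|_*.$$
The last term is $o(|b|)$ and does not depend on $\ell$. By (3.12) and (3.13), for every $\eta>0$ there is $c_\eta$ such that
$$t(j)\le c\sqrt\ell+\eta|j|/\ell+c_\eta\qquad(j\in\mathbb Z,\ \ell\ge1),$$
where $c$ is independent of $\eta$. Taking $\ell=\lceil(\eta|j|)^{2/3}\rceil$ gives $\limsup_{|j|\to\infty}t(j)/|j|^{1/3}\le(c+1)\eta^{1/3}$. Thus $t(j)=o(|j|^{1/3})$.

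By (3.8), $\mathbb E|\zeta|^{2/3}\le5^{1/3}\ell$. It follows that $\omega(\ell)=o(\sqrt\ell)$, which contradicts (3.10). □

We can now prove the convergence theorem. It applies to every sequence satisfying (1.2). By the contraction principle, $x_{n+1}$ exists and is unique whenever $(1-\alpha_n)k_n<2$, which is true for all large $n$.

**Theorem 3.2.** *Let $S,T:C\to C$ be asymptotically nonexpansive with the same sequence $\{k_n\}$, let $F:=Fix(S)\cap Fix(T)\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$. Let $\{x_n\}\subseteq C$ satisfy (1.2), where $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\in[0,1)$. Assume that*

(C1) *$\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\beta_n\to0$, $\{k_n\}$ is nonincreasing, and (1.5) holds for some $K$;*

(C3) *$\alpha_n=o(\min\{\beta_n,\beta_{n+1}\})$ or $\|T^nx_n-S^nx_n\|\to0$.*

*Then $\{x_n\}$ converges strongly to the point $z=P_Ff(z)$, the unique solution of (2.1). The same conclusion holds if* (C2) *is replaced by*

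(C2′) *$\liminf\gamma_n>0$ and $k_n-1=o(\alpha_n)$.*

*Proof.* After a translation we may assume that $z=0$. Put $\epsilon_n=k_n^2-1$ and
$$y_n=\tfrac12(x_n+x_{n+1}),\qquad v_n=x_{n+1}-x_n,\qquad\mu_n=1+\|x_n\|,$$
$$\sigma_n=\|S^ny_n-y_n\|,\qquad\tau_n=\|T^ny_n-y_n\|,\qquad d_n=\beta_n\tau_n^2+\gamma_n\sigma_n^2,$$
$$g_n=\|S^ny_n\|^2-\|y_n\|^2,\qquad h_n=\beta_n(\|T^ny_n\|^2-\|y_n\|^2)+\gamma_ng_n.$$
Both $g_n$ and $h_n$ are at most $\epsilon_n\|y_n\|^2$. By (1.2),
$$\tfrac12v_n=\alpha_n(f(x_n)-y_n)+\beta_n(T^ny_n-y_n)+\gamma_n(S^ny_n-y_n).\tag{3.14}$$
Taking the inner product with $4y_n$ gives
$$\|x_{n+1}\|^2-\|x_n\|^2+2d_n=4\alpha_n\langle f(x_n)-y_n,y_n\rangle+2h_n.\tag{3.15}$$

Call $I=[N,M)$ *short* if $\sum_I\alpha_n\le3$. In what follows $N$ is large, $c$ denotes constants independent of $I$, and $o(1)$ denotes nonnegative quantities tending to $0$ as $N\to\infty$, uniformly over short intervals. Under either (C2) or (C2′), we have $\sum_I\epsilon_n\le c$ for short $I$.

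**Step (I):** We show that, for short $I$,
$$\max_{N\le n\le M}\mu_n\le c\mu_N,\qquad\sum_I(d_n+\|v_n\|^2)\le c\mu_N^2.\tag{3.16}$$
From
$$\|x_{n+1}\|\le\alpha_n(\|f(0)\|+\|x_n\|)+\tfrac12k_n(\|x_n\|+\|x_{n+1}\|)$$
we obtain $\mu_{n+1}\le(1+c(\alpha_n+\epsilon_n))\mu_n$ once $k_n\le3/2$. This gives the first bound. Summing (3.15) then bounds $\sum_Id_n$. Finally, (3.14) and convexity give $\|v_n\|^2/4\le\alpha_n\|f(x_n)-y_n\|^2+d_n$.

**Step (II):** We show that, for short $I$,
$$\sum_Ih_n\le o(1)\mu_N^2.\tag{3.17}$$
Under (C2′) this is immediate, since $\sum_I\epsilon_n=o(1)$. Assume (C2), so that $\gamma_n\to1$. By (3.14),
$$x_{n+1}-S^ny_n=\alpha_n(f(x_n)-y_n)+\beta_n(T^ny_n-y_n)-(1-\gamma_n)(S^ny_n-y_n).$$
Together with (3.16), this yields
$$\sum_I\|x_{n+1}-S^ny_n\|^2\le c\mu_N^2\sum_I\alpha_n^2+3\sum_I\Big(\beta_n+\frac{(1-\gamma_n)^2}{\gamma_n}\Big)d_n\le o(1)\mu_N^2.$$
For any sequence of short intervals $[N_i,M_i)$ with $N_i\to\infty$, Lemma 3.1 therefore applies to
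$$x_{i,n}=x_n/\mu_{N_i},\qquad S_ip=\mu_{N_i}^{-1}SP_C(\mu_{N_i}p).$$
Here we use $(SP_C)^n=S^nP_C$. It follows that $\sum_Ig_n\le o(1)\mu_N^2$. With $\gamma=\min_I\gamma_n$ we have $h_n\le\gamma g_n+(1-\gamma)\epsilon_n\|y_n\|^2$ on $I$, which proves (3.17).

**Step (III):** We show that $\{x_n\}$ is bounded. Put $a=2(1-\rho)$ and
$$\psi_n=\max\{0,\ 4\langle f(0),y_n\rangle-a\|y_n\|^2\}\le4\|f(0)\|^2/a.$$
For $n$ in a short interval $I$, we have $\|x_n\|^2-\|y_n\|^2\le c\mu_N\|v_n\|$ and
$$4\langle f(x_n)-f(0),y_n\rangle\le2\rho(\|x_n\|^2+\|y_n\|^2).$$
Hence (3.15) gives
$$\|x_{n+1}\|^2\le(1-a\alpha_n)\|x_n\|^2+\alpha_n\psi_n+2h_n+c\mu_N\alpha_n\|v_n\|.$$
By (3.16) and the Cauchy–Schwarz inequality, $\sum_I\alpha_n\|v_n\|\le o(1)\mu_N$. Every subinterval of $I$ is short, so (3.16), (3.17) and Lemma 2.5 imply
$$\|x_M\|^2\le\exp\Big(-a\sum_I\alpha_n\Big)\|x_N\|^2+\sum_I\alpha_n\psi_n+o(1)\mu_N^2.\tag{3.18}$$

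Partition $\mathbb N$ into consecutive intervals $J_i=[n_i,n_{i+1})$ with $1\le\sum_{J_i}\alpha_n\le2$. Then
$$\|x_{n_{i+1}}\|^2\le(e^{-a}+o(1))\|x_{n_i}\|^2+c.$$
Thus $\{x_{n_i}\}$ is bounded, and so is $\{x_n\}$ by (3.16).

**Step (IV):** We show that $\sum_{J_i}\alpha_n\psi_n\to0$. Passing from $y_n$ to $Sy_n$ through $y_{n+1}$, $S^{n+1}y_{n+1}$ and $S^{n+1}y_n$ gives
$$\|y_n-Sy_n\|\le c(\|v_n\|+\|v_{n+1}\|+\sigma_n+\sigma_{n+1}).$$
The same bound holds for $T$, with $\tau$ in place of $\sigma$.

The intervals $[n_i,n_{i+1}+1)$ are short. By (3.16) and Step (III), the sums of $\|v_n\|^2+\sigma_n^2+\beta_n\tau_n^2$ over them are bounded. Under the first alternative in (C3), it follows that
$$\sum_{J_i}\alpha_n(\tau_n^2+\tau_{n+1}^2)\to0.$$
Under the second alternative, the same limit follows from $\alpha_n\to0$ and
$$\tau_n\le\sigma_n+k_n\|v_n\|+\|T^nx_n-S^nx_n\|.$$
In both cases,
$$\sum_{J_i}\alpha_n\big(\|y_n-Sy_n\|^2+\|y_n-Ty_n\|^2\big)\to0.\tag{3.19}$$

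For each $\eta>0$ there is $c_\eta$ such that, for all $n$,
$$\langle f(0),y_n\rangle\le\eta+c_\eta\big(\|y_n-Sy_n\|^2+\|y_n-Ty_n\|^2\big).$$
Otherwise, boundedness and Lemma 2.2 would give a weak limit $p\in F$ with $\langle f(0),p\rangle\ge\eta$, contrary to (2.1). By (3.19), $\limsup_i\sum_{J_i}\alpha_n\psi_n\le8\eta$, and $\eta$ is arbitrary.

**Step (V):** By (3.18) and Steps (III) and (IV),
$$\|x_{n_{i+1}}\|^2\le e^{-a}\|x_{n_i}\|^2+o(1).$$
Hence $x_{n_i}\to0$. Applying (3.18) to $[n_i,M)$ for $n_i<M\le n_{i+1}$ gives $x_n\to0=z$. □

With (C2′) and the second alternative in (C3), Theorem 3.2 answers the open question of [5] affirmatively. For a single mapping, (C3) disappears.

**Theorem 3.3.** *Let $S:C\to C$ be asymptotically nonexpansive with a nonincreasing sequence $\{k_n\}$ and $Fix(S)\ne\emptyset$, and let $f:C\to C$ be a contraction. Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that (1.5) holds. Then every sequence in $C$ with*
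$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S^n\Big(\frac{x_n+x_{n+1}}2\Big)\tag{3.20}$$
*converges strongly to the point $z=P_{Fix(S)}f(z)$.*

*Proof.* Take $T=S$ and $\beta_n=0$ in Theorem 3.2. □

The corresponding result [5, Theorem 3.2] assumes that the residuals vanish. It lists no rate for $k_n$, but it is deduced from [5, Theorem 3.1], so its proof requires (1.3).

We turn to sharpness. Both counterexamples come from the following construction.

**Lemma 3.4.** *Let $\{k_n\}\subseteq(1,\infty)$ be nonincreasing with limit $1$, and let positive weights satisfy* (C1) *and $\beta_n\le\gamma_n$. Suppose that there are intervals $I_i=[N_i,M_i)$ with $N_i\to\infty$ and integers $h_i\ge1$ such that $\beta_n\ge1/h_i$ for all $n<M_i$ and*
$$\frac{M_i-N_i}{h_i}\log k_{32h_iM_i}-128\sum_{I_i}\alpha_n\to\infty.\tag{3.21}$$
*Then on $C=H=\ell^2$ there are linear asymptotically nonexpansive mappings $S,T$ with sequence $\{k_n\}$ and $F=\{0\}$, a constant mapping $f$, and an unbounded sequence satisfying (1.2) and (1.4).*

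*Proof.* **Step (I): A planar block.** Fix $i$, omit it from the notation, and put
$$m=32hM,\qquad s=\big(\tfrac18\log k_m\big)^{1/2},\qquad\theta=e^{-8s^2/m}.$$
As $i\to\infty$, we have $s\to0$ and $\theta\to1$. Discarding finitely many $i$, we may assume that $s\le1/4$ and that $\alpha_n\le1/2$ on $I$.

On $\mathbb R^2$, let $T$ be the orthogonal projection onto the line spanned by $(1,s)$. Let $S=\theta\Pi$, where $\Pi(p,w)=(p+4sw,0)$. Since $\Pi^2=\Pi$,
$$\|S^n\|=\theta^n\sqrt{1+16s^2}\le k_m^{\,1-n/m}\le k_n.$$
The matrices $L_n=\beta_nT+\gamma_nS^n$ have nonnegative entries and norm at most $\sqrt2$. With $e=(1,0)$, the recursion
$$x_1=e,\qquad x_{n+1}=\alpha_ne+\tfrac12L_n(x_n+x_{n+1})$$
therefore has a unique solution, and its coordinates are nonnegative. Moreover,
$$\|L_n\|\le q\le1\quad\Longrightarrow\quad\|x_{n+1}\|\le q\|x_n\|+2\alpha_n.\tag{3.22}$$
Since $\limsup_n\|L_n\|\le1/2$, we have $x_n\to0$. Put $A=\max_n\|x_n\|$.

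**Step (II): $A\to\infty$ as $i\to\infty$.** Let $\varphi(p,w)=p+2sw$ and $\lambda_n=(1-\alpha_n)(1+s^2/(4h))$. For $n<M$ we have $1-\theta^n\le s^2/(4h)$. Hence
$$\varphi(L_n(1,0))=\beta_n\frac{1+2s^2}{1+s^2}+\gamma_n\theta^n\ge1-\alpha_n+\frac{s^2}{4h}\ge\lambda_n,$$
$$\varphi(L_n(0,1))\ge s(\beta_n+4\gamma_n\theta^n)\ge2.3\,s(1-\alpha_n)\ge2s\lambda_n.$$
It follows that
$$\varphi(x_{n+1})\ge\alpha_n+\tfrac12\lambda_n\big(\varphi(x_n)+\varphi(x_{n+1})\big)\qquad(n<M).$$
As $\alpha_n+\lambda_n\ge1$, induction gives $\varphi(x_n)\ge1$ for $n\le M$. Also
$$\varphi(x_{n+1})\ge\frac{\lambda_n}{2-\lambda_n}\varphi(x_n)\ge\lambda_n^2\varphi(x_n)\qquad(n<M).$$
On $I$ we have $\log\lambda_n\ge s^2/(8h)-2\alpha_n$. By (3.21), $\varphi(x_M)\to\infty$, and so $A\to\infty$.

**Step (III): The residuals.** We claim that
$$r:=A^{-1}\sup_n\big(\|T^nx_n-x_n\|+\|S^nx_n-x_n\|\big)\to0\qquad(i\to\infty).$$
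The second coordinate of $x_{n+1}$ comes only from $T$, and is at most $sA$. Hence
$$\|T^nx_n-x_n\|\le2sA,\qquad\|S^nx_n-x_n\|\le2sA+(1-\theta^n)\|x_n\|.$$
Fix $\eta\in(0,1)$, and let $\nu$ be the first integer with $\theta^\nu\le1-\eta$. Then $\nu\to\infty$ with $i$, and $1-\theta^n\le2\eta$ for $n\le2\nu-2$.

For large $i$ and $n\ge\nu$, we have $\|S^n\|\le1-\eta/2$ and $\gamma_n\ge1/3$, so $\|L_n\|\le1-\eta/6$. By (3.22),
$$\|x_n\|\le(1-\eta/6)^{\nu-1}A+12/\eta\qquad(n\ge2\nu-1).$$
Thus $\limsup_ir\le2\eta$, which proves the claim.

**Step (IV): The direct sum.** Restore the index $i$, and pass to a subsequence with $\sum_ii^2(r_i^2+A_i^{-2})<\infty$. Let $S$ and $T$ be the orthogonal direct sums of the blocks. Then $Fix(S)=\{0\}$. Take both $x_1$ and the constant value of $f$ to be $(iA_i^{-1}e)_i$.

The recursion (1.2) has a unique solution, whose $i$th component is $iA_i^{-1}$ times the $i$th planar sequence. Therefore $\sup_n\|x_n\|\ge i$ for every $i$. The $i$th components of the residuals are bounded by $ir_i$ and tend to $0$ as $n\to\infty$. Dominated convergence gives (1.4). □

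**Theorem 3.5.** *In each of the following situations, there are linear asymptotically nonexpansive mappings $S,T$ on $\ell^2$ with sequence $\{k_n\}$ and $F=\{0\}$, a constant mapping $f$, and an unbounded sequence satisfying (1.2), (1.4),* (C1) *and both alternatives in* (C3).

(i) *The sequences $\{\alpha_n\}\subseteq(0,1)$ and $\{k_n\}$ are given, with $\alpha_n\to0$ and $\inf n\alpha_n>0$. The sequence $\{k_n\}$ is nonincreasing with limit $1$ and is doubling, that is, $k_{2n}-1\ge c_1(k_n-1)$ for some $c_1>0$ and all $n$. Condition (1.5) fails for every $K$. The positive weights $\beta_n,\gamma_n$ are chosen suitably, with $\beta_n\to0$.*

(ii) *$\alpha_n=10^{-4}n^{-1/2}$, $k_n=1+n^{-1/2}$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. Here (1.5) holds, but $\beta_n\not\to0$.*

*Proof.* (i) Every interval $I$ splits into at most $1+\sum_I\alpha_n$ intervals on each of which the sum of the $\alpha_n$ is at most $2$. Since (1.5) fails, there are intervals $I_i=[N_i,M_i)$ with
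$$\sum_{I_i}\alpha_n\le2,\qquad(M_i-N_i)(k_{N_i}-1)\to\infty.$$
The hypothesis $\inf n\alpha_n>0$ makes $M_i/N_i$ bounded, and hence $N_i\to\infty$. By the doubling condition, $k_n>1$ for all $n$, and $(M_i-N_i)\log k_{32hM_i}\to\infty$ for every fixed $h$. Pass to a subsequence such that $M_i$ is strictly increasing and
$$\frac{M_i-N_i}{i}\log k_{32iM_i}\to\infty.$$
With $M_0=0$ and $\alpha_0=0$, define
$$\beta_n=\min\Big\{\frac{1-\alpha_n}2,\ \frac1i+\sqrt{\alpha_n}+\sqrt{\alpha_{n-1}}\Big\}\qquad(M_{i-1}<n\le M_i),$$
and put $\gamma_n=1-\alpha_n-\beta_n$. Then $\beta_n\to0$ and $\beta_n\le\gamma_n$. Also $\min\{\beta_n,\beta_{n+1}\}\ge\sqrt{\alpha_n}$ for large $n$, which gives the first alternative in (C3). For large $i$ we have $\beta_n\ge1/i$ for all $n<M_i$. Lemma 3.4 applies with $h_i=i$, and (1.4) gives the second alternative in (C3).

(ii) Take $I_i=[i,2i)$ and $h_i=4$. The expression in (3.21) is at least $(1/64-0.0128-o(1))\sqrt i$, which tends to infinity. Lemma 3.4 applies, and (C3) is clear. □

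Thus, for sequences $\{\alpha_n\}$ and $\{k_n\}$ with the regularity assumed in (i), condition (1.5) is necessary and sufficient for convergence for all mappings and weights satisfying the remaining hypotheses (C1)–(C3). The counterexamples use two different mappings, which leaves the following problem.

**Open Question:** How far can (1.5) be weakened in Theorem 3.3, where there is only one mapping?

## 4 Applications

### 4.1 Variational Inequality Problems

Let $A:C\to H$ be $\theta$-inverse strongly monotone for some $\theta>0$, that is, $\langle Ax-Ay,x-y\rangle\ge\theta\|Ax-Ay\|^2$ for all $x,y\in C$. Write $VI(C,A)$ for the set of $p\in C$ such that $\langle Ap,x-p\rangle\ge0$ for all $x\in C$.

**Theorem 4.1.** *Let $S:C\to C$ be asymptotically nonexpansive with sequence $\{k_n\}$, let $F=Fix(S)\cap VI(C,A)\ne\emptyset$, and let $f:C\to C$ be a contraction. Put $Tx=P_C(x-\lambda Ax)$, where $0<\lambda\le2\theta$. Suppose that the weights of Theorem 3.2 satisfy* (C1), (C2) *and $\alpha_n=o(\min\{\beta_n,\beta_{n+1}\})$. Then every sequence in $C$ satisfying (1.2) converges strongly to the point $z=P_Ff(z)$.*

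*Proof.* We have $Fix(T)=VI(C,A)$ and
$$\|Tx-Ty\|^2\le\|x-y\|^2-\lambda(2\theta-\lambda)\|Ax-Ay\|^2.$$
So $T$ is nonexpansive, and Theorem 3.2 applies. □

When $A$ is the gradient of a convex function, the limit is a fixed point of $S$ that minimizes this function over $C$.

### 4.2 Nonlinear Evolution Equations

Consider the equation $u'(t)=B(t,u(t))$ in $H$, where $B$ has period $\xi>0$ in $t$. Suppose that each initial value determines a unique solution on $[0,\infty)$, and let $S:u(0)\mapsto u(\xi)$ be the period map.

**Theorem 4.2.** *Suppose that the equation has a $\xi$-periodic solution and that, for some $K\ge0$, any two solutions satisfy*
$$\|u(n\xi)-v(n\xi)\|\le(1+K/n)\|u(0)-v(0)\|\qquad\forall n\in\mathbb N.$$
*Let $f:H\to H$ be a contraction and $\alpha_n=1/(n+1)$. Then every sequence satisfying (3.20) converges strongly to the initial value of a $\xi$-periodic solution.*

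*Proof.* By periodicity and uniqueness, $S^nu(0)=u(n\xi)$, and the fixed points of $S$ are the initial values of the $\xi$-periodic solutions. Apply Theorem 3.3 with $k_n=1+K/n$, noting that $k_n-1\le2K\alpha_n$. □
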